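# When Gaussian Noise Passes the All Subsets Procedure: A Transition at $q=n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The all subsets procedure of Davies and Dümbgen accepts a subset of covariates if each member is significantly better than Gaussian noise, that is, has a Gaussian P-value of at most $\alpha$. We ask what it does when the $q$ covariates are themselves Gaussian noise. The answer changes within a single covariate of the sample size $n$. For $q<n$ the procedure has asymptotic level $\alpha$. For $q=n$ it accepts a nearly saturated subset with probability of order $\alpha$. For every $q>n$ it accepts a spurious subset with probability tending to one. If $n<q=O(n)$, the smallest spurious subset has size $n-(2+o_P(1))H/\log\log H$, where $H=\log\binom qn$. The results hold for every non-zero dependent variable. They rest on an exact representation of the joint law of all the P-values of a subset.

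## 1 Introduction

A rule for telling covariates from noise should be tried on noise. Davies and Dümbgen (2022) propose two rules based on Gaussian P-values, a step-wise procedure and an all subsets procedure, and argue that neither overfits. Their theorems on selection concern the first. This paper determines when the second overfits pure noise.

More precisely, let $y\in\mathbb R^n$ be non-zero and let $x_1,\dots,x_q$ be independent $N_n(0,I)$ covariates. For a subset $S\subset\{1,\dots,q\}$ of size $1\le k<n$ let $\mathrm{rss}_S$ be the sum of squared residuals when $y$ is regressed on $S$. The Gaussian P-value of $i\in S$ is
$$P_G(x_i)=1-\Bigl(1-\mathrm{Beta}_{(n-k)/2,1/2}\bigl(\mathrm{rss}_S/\mathrm{rss}_{S\setminus i}\bigr)\Bigr)^{q-k+1},\tag1$$
where $\mathrm{Beta}_{a,b}$ is the beta distribution function. Fix $\alpha\in(0,1/2]$. Following Davies (2024), call $S$ *valid* if all its P-values are at most $\alpha$. The all subsets procedure returns the maximal valid subsets.

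Let $S_1$ be the set of those $i$ for which $\{i\}$ is valid. Then $P(S_1\neq\emptyset)=\alpha$ exactly, so these are the false positives which the user has agreed to risk. We call a valid subset *spurious* if it is not contained in $S_1$.

The P-value (1) allows for the $q-k+1$ competitors of one covariate, but not for the $\binom qk$ subsets searched. On the other hand all $k$ members of a subset must be significant at once. These two effects balance at $q=n$. For fixed $m$, a subset of size $n-m$ turns out to be valid with probability of order $n^{-m}$, and there are of the order of $n^{m+q-n}$ such subsets. The product does not depend on $m$.

Section 2 gives two exact distributional results. The transition and the size of the smallest spurious subset are stated in Section 3 and compared with earlier work. Section 4 discusses consequences and limitations. All proofs are in the appendix.

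## 2 Exact probabilities

For a subset of size $k$ we write throughout
$$m=n-k,\qquad j=q-k,\qquad p_k=1-(1-\alpha)^{1/(j+1)}.$$
Define $\tau_k$ by $P(\chi_1^2\ge\tau_k\chi^2_m)=p_k$ for independent chi-squared variables, and put $T_k=m\tau_k$. Then $S$ is valid if and only if
$$\mathrm{rss}_{S\setminus i}/\mathrm{rss}_S\ \ge\ 1+\tau_k\qquad\text{for all } i\in S.$$
By rotational invariance the joint law of all these ratios does not depend on $y$. We may therefore take $y\sim N_n(0,I)$, independent of the covariates, and we do so from now on. The Wishart distribution of dimension $p$ with $N$ degrees of freedom is denoted by $W_p(N,\Sigma)$.

### 2.1 All P-values of one subset

**Theorem 1.** *Let $S=\{1,\dots,k\}$. Let $w_0,\dots,w_k$ be vectors with Gram matrix $B^{-1}$, where $B\sim W_{k+1}(n+2,I)$. Let $Z_1,\dots,Z_k\sim N(0,1)$, $\chi_m$, $\chi_{m+1}$ and $B$ be independent. Then*
$$\Bigl(\frac{\mathrm{rss}_{S\setminus i}}{\mathrm{rss}_S}-1\Bigr)_{i\le k}\ \overset{d}{=}\ \Bigl(\frac{Z_i^2}{\chi_m^2\,\|\chi_{m+1}w_i+Z_iw_0\|^2}\Bigr)_{i\le k}.$$

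Thus the $k$ P-values are conditionally independent given $B$, $\chi_m$ and $\chi_{m+1}$. This yields our upper bounds.

### 2.2 Subsets chosen by looking at the kernel

Let $q=n+d$ with $d\ge0$. The kernel of the matrix $M=(y,x_1,\dots,x_q)$ is a uniformly distributed subspace of dimension $d+1$. We realize it as the column space of a standard Gaussian matrix with rows $g_0,\dots,g_q\in\mathbb R^{d+1}$, conditionally independent of $M$ given the kernel. Let $G$ have rows $g_1,\dots,g_q$, and let $G_J$ be its submatrix with rows in $J$.

**Theorem 2.** *Let $S$ have size $k<n$ and complement $J$. Conditionally on $(g_0,G)$, $\mathrm{rss}_S$ is distributed as $\delta_J^2\chi^2_{j+1}$, where*
$$\delta_J^2=\min_\gamma\bigl\{(1-g_0^\top\gamma)^2+\|G_J\gamma\|^2\bigr\}=\bigl(1+g_0^\top(G_J^\top G_J)^{-1}g_0\bigr)^{-1}.$$

In particular $\delta_J\le\|G_J\gamma\|/|g_0^\top\gamma|$ for every $\gamma$. As the statement is conditional, $S$ may be chosen as a function of $(g_0,G)$. This is how we construct spurious subsets.

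## 3 Bounds and asymptotics

All limits are taken as $n\to\infty$, with $q$ depending on $n$.

**Theorem 3 (The transition).**

*(a) If $q\to\infty$ and $q<n$, then with probability tending to one the valid subsets are exactly the non-empty subsets of $S_1$. In particular the probability that the procedure returns anything tends to $\alpha$.*

*(b) Let $q=n-\nu$ for a fixed integer $\nu\ge0$. There are constants $0<c_\nu<C_\nu$, depending on $\nu$ only, such that for large $n$*
$$c_\nu\,\alpha\,n^{-\nu}\ \le\ P(\text{some subset of size}>n/2\text{ is valid})\ \le\ C_\nu\,\alpha\,n^{-\nu}.$$

*(c) If $q>n$, then a spurious subset exists with probability tending to one.*

The probability that a spurious subset exists therefore tends to zero for $q=n-1$, is of order $\alpha$ for $q=n$, and tends to one for $q=n+1$. The next result says how large such a subset has to be.

**Theorem 4 (The smallest spurious subset).** *Suppose that $n<q=O(n)$ and put $H=\log\binom qn$. The size $k_{\min}$ of the smallest spurious subset satisfies*
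$$\frac{n-k_{\min}}{H/\log\log H}\ \to\ 2\qquad\text{in probability}.$$

For $q=n+1$ this gives $n-k_{\min}\sim2\log n/\log\log\log n$. For $q/n\to\beta>1$ it gives
$$n-k_{\min}\ \sim\ 2\bigl(\beta\log\beta-(\beta-1)\log(\beta-1)\bigr)\frac{n}{\log\log n}.$$

These results may be compared with Theorem 3 of Davies and Dümbgen (2022). Under pure noise it bounds the probability that the step-wise procedure selects anything by $-\log(1-\alpha)$, for all $n$ and $q$. The two procedures thus have the same asymptotic level for $q<n$ and behave in opposite ways for $q>n$. An earlier version of that paper (arXiv:1906.01990, Section 5) considers the expected number of accepted subsets containing a noise covariate, for $q<n$ and unadjusted P-values.

That screening noise can produce significant-looking regressions goes back to Freedman (1983). Berk et al. (2013) control the largest $t$-statistic over all submodels, and Fan, Shao and Zhou (2018) study the largest multiple correlation of a response with a given number of noise covariates. Validity depends instead on the *smallest* $t$-statistic within a subset. We know of no earlier treatment of the transition or of the size in Theorem 4.

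Two devices in the proof of Theorem 4 are borrowed. The second moment calculation is of the kind used for symmetric perceptrons (Aubin, Perkins and Zdeborová, 2019). The use of concentration to raise a positive probability to one is in the spirit of Frieze (1990).

## 4 Consequences and limitations

Once $q>n$, validity alone is no evidence of relevance. If $q=O(n)$ there is a simple remedy. By Theorem 4, the procedure regains asymptotic level $\alpha$ when it is restricted to sizes at most $n-(2+\varepsilon)H/\log\log H$. The constant 2 cannot be lowered. The convergence is slow, so this formula should not be used numerically.

Theorem 3(a) does not extend to arbitrary fixed covariates. Let $q\to\infty$ with $q<n$, and put $x_i=\sqrt\rho\,e_0+\sqrt{1-\rho}\,e_i$ with orthonormal $e_i$ and fixed $\rho\in(0,1)$. Let $S=\{i,l\}$ index the largest and the smallest of $e_1^\top y,\dots,e_q^\top y$. Then
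$$\mathrm{rss}_{S\setminus i}-\mathrm{rss}_S=\frac{(x_i^\top y-\rho\,x_l^\top y)^2}{1-\rho^2}=(1+\rho+o_P(1))\,2\log q,$$
and likewise for $l$. Also $\mathrm{rss}_S/n\to1$ in probability, and $n\tau_2\le(2+o(1))\log q$ by (3) below. So $S$ is valid with probability tending to one.

We do not determine the limiting probability at $q=n$, and Theorem 4 does not cover $q/n\to\infty$.

## 5 Appendix: Technical details and proofs

We write "w.h.p." for "with probability tending to one". The letters $c$ and $C$ denote positive constants which may change from line to line.

### 5.1 Details and proofs for Section 2

**Proof of Theorem 1.** Let $A$ be the Gram matrix of $x_1,\dots,x_k$ and let $\beta$ be the least squares coefficient vector. Then $\mathrm{rss}_S\sim\chi^2_m$ is independent of $(A,\beta)$, and
$$\mathrm{rss}_{S\setminus i}-\mathrm{rss}_S=\beta_i^2/(A^{-1})_{ii}.$$
Since $A\sim W_k(n,I)$ and $\beta\mid A\sim N_k(0,A^{-1})$, the joint density of $(A,\beta)$ is proportional to
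$$\det(A)^{(n-k)/2}\exp\bigl(-\tfrac12\operatorname{tr}A(I+\beta\beta^\top)\bigr).$$
Hence $A\mid\beta\sim W_k(n+1,(I+\beta\beta^\top)^{-1})$. The marginal density of $\beta$ is proportional to $(1+\|\beta\|^2)^{-(n+1)/2}$, so $\beta\overset d=(Z_1,\dots,Z_k)^\top/\chi_{m+1}$.

If $B\sim W_p(N,I)$ and $F$ is a $k\times p$ matrix of rank $k$, then $(FB^{-1}F^\top)^{-1}\sim W_k(N-p+k,(FF^\top)^{-1})$ (Muirhead, 1982, Theorem 3.2.11). Take $F=(\beta,I)$. Given $\beta$, the matrix $A^{-1}$ is then distributed as the Gram matrix of the vectors $w_i+\beta_iw_0$. Substitution gives the claim. ∎

**Proof of Theorem 2.** Let $K$ be the kernel of $M$. The non-zero eigenvalues of $M^\top M$ are those of $MM^\top\sim W_n(q+1,I)$, and the eigenvectors are Haar distributed and independent of them. So given $K$, the form $v\mapsto\|Mv\|^2$ on $K^\perp$ has the law of $\|Nv\|^2$, where $N$ is a standard Gaussian map from $K^\perp$ to $\mathbb R^{q+1}$.

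Now $\mathrm{rss}_S$ is the minimum of $\|Mv\|^2$ over $\{v:v_0=1,\ v_J=0\}$. The projection of this set onto $K^\perp$ is almost surely an affine subspace of dimension $k$, at distance $\delta_J$ from the origin. The minimum of $\|Nv\|^2$ over it is distributed as $\delta_J^2\chi^2_{q+1-k}$. The second expression for $\delta_J^2$ is obtained by minimizing the quadratic. ∎

### 5.2 Details and proofs for Section 3: upper bounds

**Thresholds.** Put $\lambda=-\log(1-\alpha)$ and $\Psi(z)=P(|Z|>z)$ for $Z\sim N(0,1)$. The function $\Psi$ is log-concave on $[0,\infty)$, so $\Psi(z)\le\exp(-z\sqrt{2/\pi})$. Craig's formula
$$\Psi(\sqrt z)=\frac2\pi\int_0^{\pi/2}\exp\Bigl(-\frac z{2\sin^2\phi}\Bigr)d\phi$$
shows that $\Psi(\sqrt z)$ is convex in $z$ and at most $e^{-z/2}$. With Jensen's inequality it also gives $\Psi(\sqrt{uz})\le\Psi(\sqrt z)^u$ for $0<u\le1$. We have
$$\frac\alpha{j+1}\le p_k\le\min\Bigl(\alpha,\frac\lambda{j+1}\Bigr),\tag2$$
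$$\Psi(\sqrt{T_k})\le p_k\le(1+\tau_k)^{-m/2}\le2mp_k.\tag3$$
The first two inequalities in (3) follow from $p_k=E\,\Psi(\sqrt{\tau_k}\chi_m)$. For the last, write $p_k=\mathrm{Beta}_{m/2,1/2}(1/(1+\tau_k))$ and note that this beta density is at least $t^{m/2-1}/\pi$.

Let $v_k$ be the probability that a given subset of size $k$ is valid. Let $E_k=\binom qkv_k$ be the expected number of valid subsets of that size.

**Lemma 5.** *For all $k<n$,*
$$v_k\le e^{1/2}(m/k)^m(\pi/T_k)^{m/2}.\tag4$$
*If $s>0$ and $m\min(s,6)\ge12$, then also*
$$v_k\le p_k^{\,ke^{-s}}+\exp\bigl(-ms\min(s,6)/96\bigr).\tag5$$

**Proof.** In Theorem 1 let $V_i$ be the squared distance of $w_i$ from the line through $w_0$. The $V_i$ are the diagonal entries of the inverse of the lower $k\times k$ block of $B$, so $1/V_i\sim\chi^2_{m+3}$. The product $\Gamma=\chi_m\chi_{m+1}$ has the $\mathrm{Gamma}(m,1)$ law, as one sees from its moments and the duplication formula.

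Validity implies $|Z_i|\ge\sqrt{\tau_k}\,\Gamma\sqrt{V_i}$ for all $i$. By log-concavity of $\Psi$,
$$v_k\le E\,\Psi(\sqrt{\tau_k}\,\Gamma\xi)^k,\qquad \xi=k^{-1}\sum_i\sqrt{V_i},$$
where $\xi$ and $\Gamma$ are independent. For integers $r\ge1$ the Jensen, Cauchy–Schwarz and arithmetic–geometric mean inequalities give
$$E\,\xi^{-r}\le E\chi_{m+3}^r\le\prod_{l=0}^{r-1}(m+3+2l)^{1/2}\le(m+2+r)^{r/2}.$$
Using the exponential bound on $\Psi$ and integrating out $\Gamma$,
$$v_k\le E\bigl(1+k\xi\sqrt{2\tau_k/\pi}\bigr)^{-m}\le k^{-m}\bigl(\pi(m+1)/\tau_k\bigr)^{m/2}.$$
This implies (4).

Put $u=e^{-s}$. On the event $\Gamma^2\xi^2>um$ we have $\Psi(\sqrt{\tau_k}\Gamma\xi)\le\Psi(\sqrt{uT_k})\le p_k^u$. For $1\le r\le m/2$ we have $E\,\Gamma^{-r}\le(m-r)^{-r}$, so Markov's inequality gives
$$P(\Gamma^2\xi^2\le um)\le\Bigl(\frac{um(m+2+r)}{(m-r)^2}\Bigr)^{r/2}\le(ue^{6r/m})^{r/2}.$$
Take $r=\lfloor m\min(s,6)/12\rfloor\ge m\min(s,6)/24$. The bound is then at most $e^{-sr/4}$, and (5) follows. ∎

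If $q=n-\nu\le n$, then
$$\binom qj\le n^j/j!\le(m/n)^\nu(en/m)^m.$$
If $q=n+d\ge n$, then
$$\binom qj\le\binom qd\binom nm\le e^H(en/m)^m.$$
With $\kappa=4\pi e^2$, (4) therefore yields for $k>n/2$
$$E_k\le2\,(\kappa/T_k)^{m/2}\times\begin{cases}(m/n)^\nu&\text{if }q=n-\nu\le n,\\ e^H&\text{if }q\ge n.\end{cases}\tag6$$

**Lemma 6.** *If $q\to\infty$ and $q=O(n)$, then w.h.p. the valid subsets of size at most $n/2$ are exactly the non-empty subsets of $S_1$.*

**Proof.** We first show that
$$\lim_{K\to\infty}\limsup_n\sum_{K\le k\le n/2}E_k=0.\tag7$$
If $\binom qk>\exp(10^{-5}n)$, then $\min(k,j)\ge cn$. Hence $p_k\to0$ uniformly, and (5) with a large constant $s$ gives $v_k\le2\cdot3^{-q}$. These $k$ contribute $o(1)$.

For the other $k$ use (5) with $s=n^{-1/4}$ if $k\le n^{1/4}$, and with $s=1/16$ otherwise. The second term of (5), multiplied by $\binom qk$ and summed, is $o(1)$. For the first term there are two cases.

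- If $k\le q/2$, then $p_k\le2\lambda/q$, and $q^s\le2\sqrt k$ for large $n$. So $\binom qkp_k^{ke^{-s}}\le(2eq^s/k)^k\le(4e/\sqrt k)^k$, which is summable.
- If $k>q/2$, then $p_k^{ke^{-s}}\le p_k^{q/4}$. Choose $j_0$ with $\lambda/j_0\le3^{-4}$. The terms with $j\ge j_0$ sum to at most $(2/3)^q$, and the others to at most $j_0q^{j_0}\alpha^{q/4}$.

This proves (7). As $E|S_1|\le\lambda$, it remains to treat subsets of size at most a fixed $K$.

W.h.p. all cosines between $y,x_1,\dots,x_q$ are at most $\delta=(6\log n/n)^{1/2}$ in modulus. Let $r_i$ be the cosine between $y$ and $x_i$. Expanding the inverse of the matrix of cosines shows that the partial correlation of $y$ and $x_i$ in $S$ is $r_i+O(\delta^2)$. Thus, uniformly over $|S|\le K$,
$$n(1-\mathrm{rss}_S/\mathrm{rss}_{S\setminus i})=nr_i^2+o(1).$$
The subset is valid when, for each of its members, the left side is at least
$$n\,\mathrm{Beta}^{-1}_{1/2,(n-k)/2}\bigl((1-\alpha)^{1/(q-k+1)}\bigr)=2\log q-\log\log q-\log\pi-2\log\lambda+o(1).$$
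This expansion is Lemma 10 of Davies and Dümbgen (2022), which requires $q\to\infty$ and $n/\log^2q\to\infty$.

Let $S_1^\pm$ be defined like $S_1$ with levels $\alpha\pm\varepsilon$. Then w.h.p., among subsets of size at most $K$, every valid one lies in $S_1^+$ and every non-empty subset of $S_1^-$ is valid. Finally $P(S_1^-\ne S_1^+)\le C\varepsilon+o(1)$, and $\varepsilon$ is arbitrary. ∎

**Proof of Theorem 3(a).** By Lemma 6 it suffices to show that $\sum_{k>n/2}E_k\to0$ when $\nu=n-q\ge1$. By (2) and (3) there is a $j_0$ such that $T_k\ge4\kappa$ for $j\ge j_0$. By (6) these terms sum to at most $2\sum_m(m/n)2^{-m}=4/n$.

For each $j<j_0$ we have $T_k\ge c$ and $m=j+\nu$. If $m\le\sqrt n$, then (6) gives $E_k\le C(C/\sqrt n)^\nu\to0$. If $m>\sqrt n$, then (5) with $s=1$ gives
$$E_k\le n^{j_0}\bigl(\alpha^{n/(2e)}+e^{-\sqrt n/96}\bigr)\to0.\qquad∎$$

**Proof of the upper bound in Theorem 3(b).** By (6) the probability is at most $2n^{-\nu}\sum_mm^\nu(\kappa/T_k)^{m/2}$. Here $T_k$ depends only on $m$, $\nu$ and $\alpha$. The series converges because $T_k\to\infty$ with $m$, and it is increasing in $\alpha$.

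Choose $\alpha_0$ so that $T_k\ge4\kappa$ whenever $\alpha\le\alpha_0$. For such $\alpha$, (3) gives
$$(\kappa/T_k)^{m/2}=(1+\tau_k)^{-m/2}(\kappa/m+\kappa/T_k)^{m/2}\le2m\alpha\,(\kappa/m+1/4)^{m/2}.$$
So the series is at most $C_\nu\alpha$. For $\alpha\in(\alpha_0,1/2]$ bound it by its value at $1/2$. ∎

**Proof of the upper bound on $n-k_{\min}$ in Theorem 4.** Put $L=\log H$, and note that $H\ge\log n$. If $m\ge(2+\varepsilon)H/\log L$, then $j\ge m$, and (2) and (3) give $T_k\ge L$ for large $n$. By (6), those of these sizes which exceed $n/2$ contribute at most
$$\sum_{m\ge(2+\varepsilon)H/\log L}2e^H(\kappa/L)^{m/2}\ \to\ 0 .$$
Lemma 6 covers the remaining sizes. ∎

### 5.3 Details and proofs for Section 3: subsets which fit almost perfectly

Since $E|S_1|\le\lambda$, w.h.p. every valid subset of size greater than $n/2$ is spurious.

**Lemma 7.** *For a fixed $S$ and $\varepsilon>0$,*
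$$P(S\text{ is not valid}\mid\mathrm{rss}_S\le\varepsilon^2)\le k\varepsilon\sqrt{\tau_k}.$$
*If $m=1$, then $P(\mathrm{rss}_S\le\varepsilon^2,\ S\text{ is not valid})\le n(j+1)\varepsilon^2/\alpha$.*

**Proof.** Each $\mathrm{rss}_{S\setminus i}-\mathrm{rss}_S$ is $\chi^2_1$ and independent of $\mathrm{rss}_S$. On the conditioning event, failure requires one of them to be less than $\tau_k\varepsilon^2$. For $m=1$ use in addition $P(\chi_1^2\le\varepsilon^2)\le\varepsilon$ and $\sqrt{\tau_k}=\cot(\pi p_k/2)\le(j+1)/\alpha$. ∎

**Proof of the lower bound in Theorem 3(b).** For $\nu\ge1$ take all $q$ covariates and $\varepsilon=1/(2n\sqrt{\tau_q})$. By Lemma 7 this subset is valid with probability at least $\frac12P(\chi^2_\nu\le\varepsilon^2)\ge c_\nu n^{-\nu}\tau_q^{-\nu/2}$. Moreover $\alpha=P(\chi^2_\nu\le\chi_1^2/\tau_q)\le C_\nu\tau_q^{-\nu/2}$.

For $\nu=0$ apply Theorem 2 with $J=\{i\}$, where $i\ge1$ minimizes $|g_i|$. Let $0<t\le1$. With probability at least $c_1t$, for an absolute constant $c_1\le1$, we have $|g_i|\le t/n$, $|g_0|\ge1$ and a $\chi_2^2$ factor of at most 1. Then $\mathrm{rss}_S\le(t/n)^2$. By Lemma 7, the probability that one of the $n$ subsets of size $n-1$ fits this well without being valid is at most $2t^2/\alpha$. The choice $t=c_1\alpha/4$ leaves a probability of at least $c_1^2\alpha/8$. ∎

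**Proof of Theorem 3(c).** By passing to subsequences we may assume that $q\le2n$ or that $q>2n$. The first case is contained in the lower bound of Section 5.4.

In the second case $F=\binom q{n-1}$ grows faster than every power of $q$. Put $\varepsilon=n/F$, and let $N$ count the subsets of size $n-1$ with $\mathrm{rss}_S\le\varepsilon^2$. By Lemma 7 the expected number of these which are not valid is at most $n^3q/(\alpha F)\to0$. Also $EN\sim n\sqrt{2/\pi}$. It thus suffices to show that $EN^2\sim(EN)^2$.

We have $\mathrm{rss}_S=(y^\top e_S)^2$ for a unit normal $e_S$ to the covariates in $S$. Suppose that $|S\setminus S'|=i\ge1$. Given the common covariates, the two normals are independent and uniform in a space of dimension $i+1$. So $D=1-(e_S^\top e_{S'})^2\sim\mathrm{Beta}(i/2,1/2)$. Given all the covariates, both subsets are counted with probability at most $\min\bigl(\varepsilon,\frac2\pi\varepsilon^2D^{-1/2}\bigr)$.

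For $i=1$ the expectation of this bound is at most $\varepsilon^{3/2}ED^{-1/4}=C\varepsilon^{3/2}$. For $i\ge2$ it is at most $\frac2\pi\varepsilon^2c_i$, where $c_i=ED^{-1/2}$ is bounded and tends to 1 as $i\to\infty$. The proportion of pairs with a given $i$ is at most $q^{2i}/F$, which tends to zero for fixed $i$. Hence
$$\frac{EN^2}{(EN)^2}\le\frac1{EN}+\frac{Cq^2}{F\sqrt\varepsilon}+1+o(1)\ \to\ 1.\qquad∎$$

### 5.4 Details and proofs for Section 3: the lower bound in Theorem 4

The plan is to find a vector in the kernel of $M$ with slightly more than $d$ very small coordinates, separated by a gap from all the others. Dropping the covariates with small coordinates leaves a subset with a good fit. The gap then forces backward elimination to stop after a few steps.

Let $d=q-n$ and $L=\log H$. Fix $x\in(0,2)$ and $\eta>0$ with $x(1/2+\eta)<1$. Constants may now depend on $\alpha$, $x$, $\eta$ and $\sup q/n$. Put
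$$m=\Bigl\lfloor\frac{xH}{\log L}\Bigr\rfloor,\quad j=m+d,\quad h=\frac mn,\quad b=hL^{-1/2-\eta},\quad \ell=\Bigl\lfloor\frac mL\Bigr\rfloor,\quad r=\Bigl\lfloor\frac m8\Bigr\rfloor.$$
We show that w.h.p. there is a valid subset whose size lies in $(n-m-\ell,\,n-m]$. As $x<2$ is arbitrary, this completes the proof. Passing to subsequences, we may assume that $d$ is bounded or tends to infinity, and that $d=o(n)$ or $d\ge cn$.

With $Y=eq/d$ we have $H\le d\log Y\le CH$. Hence $h\to0$, $j\le CH$ and $j/m\le C\log L$. Also $m/d\le2\log Y/\log L$, which gives $1/h\ge\sqrt Y$ for large $n$. It follows that
$$\frac{m^2}{nd}\to0,\qquad \zeta:=\frac{2qh}{d\log(1/h)}\to0.\tag8$$

Call a unit vector $\gamma\in\mathbb R^{d+1}$ *gapped* if exactly $j$ coordinates of $G\gamma$ have modulus at most $b$ and all the others have modulus at least $h$. Let $J(\gamma)$ index the small coordinates. Let $\Lambda$ be the normalized surface measure of the set of gapped vectors. Let $\Lambda_2$ be the product measure of the set of gapped pairs with $|\gamma^\top\gamma'|\ge1/2$.

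**Lemma 8.** *We have $E\Lambda^2\le C(E\Lambda)^2$ and $E\Lambda_2\le Ce^{-cd}(E\Lambda)^2$. If $d=o(n)$, then $E\Lambda^2\sim(E\Lambda)^2$.*

**Proof.** Let $(Z,Z')$ be standard normal with correlation $\rho=\gamma^\top\gamma'$. Put $s=\sqrt{1-\rho^2}$, $a=P(|Z|\le b)$ and $a'=P(|Z|\ge h)$. Then for large $n$
$$\begin{aligned}
P(|Z|\le b,\,|Z'|\le b)&\le a^2/\max(s,a),\\
P(|Z|\le b,\,|Z'|\ge h)&\le aa',\\
P(|Z|\ge h,\,|Z'|\ge h)&\le a'^2\exp\bigl(\min\{h^2(1/s-1),2h\}\bigr).
\end{aligned}$$
The first line holds because $P(|Z'|\le b\mid Z)\le P(s|Z'|\le b)\le\min(1,a/s)$. The second is the inequality of Šidák (1967). The third follows from the first line with $h$ in place of $b$, since $1-a'\le0.8h$ and $a'\to1$.

The rows of $G$ are independent. Summing over the possible sets $J(\gamma)$ and $J(\gamma')$ gives
$$\frac{E\Lambda^2}{(E\Lambda)^2}\le E\bigl[\max(s,a)^{-R}\,\Phi(s)\bigr],\qquad\Phi(s)=\exp\bigl(q\min\{h^2(1/s-1),2h\}\bigr).\tag9$$
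Here $R$ is the overlap of two independent uniform $j$-subsets of $\{1,\dots,q\}$, and $s^2\sim\mathrm{Beta}(d/2,1/2)$ is independent of $R$. The same bound holds for $E\Lambda_2/(E\Lambda)^2$ with the restriction $s^2\le3/4$.

The variable $s$ is stochastically larger than one with density $d\,t^{d-1}$ on $(0,1)$. The ratio $\log\Phi(s)/\log(1/s)$ is largest at $1/s=1+2/h$, so $\Phi(s)\le s^{-\zeta d}$. We split (9) at $R=(1-\theta)d$, where $\theta>0$ is a small constant chosen below.

*Small overlaps.* If $R\le(1-\theta)d$, then for large $n$ the conditional expectation given $R$ is at most
$$(1-\zeta-R/d)^{-1}\le2/\theta.$$
Its part with $s^2\le3/4$ is at most $(2/\theta)(3/4)^{\theta d/4}$. If $d=o(n)$, then $ER/d=j^2/(qd)\to0$ by (8), so the contribution of small overlaps is at most $1+o(1)$.

*Large overlaps.* Let $R=j-i$ with $0\le i<m+\theta d$. We have $\Phi\le e^{2qh}=e^{o(H)}$ and
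$$E\max(s,a)^{-(j-i)}\le\bigl(1+d\log(1/a)\bigr)a^{-(m-i)_+}=e^{o(H)}a^{-(m-i)_+}.$$
Since $(ej/m)^m=e^{o(H)}$,
$$\binom qj=e^H\binom nm\Big/\binom jm\ge e^{H-o(H)}h^{-m}.$$
Hence
$$P(R=j-i)\le e^{-H+o(H)}h^m\binom ji\binom ni .$$

For $i\le m$ use $\binom ji\le(ej/m)^m$, $\binom ni\le e^mh^{-i}$ and $a\ge b/2$. The contribution of $i$ is at most
$$e^{-H+o(H)}(h/a)^{m-i}\le\exp\bigl(-H+x(1/2+\eta)H+o(H)\bigr).$$
For $i>m$ apply $\binom Ni\le\binom Nm\binom q{i-m}$ with $N=j$ and $N=n$. The contribution is at most $e^{-H+o(H)}(Y/\theta)^{2\theta d}$. For small $\theta$ this is at most $e^{-H/3}$.

There are $e^{o(H)}$ values of $i$. So large overlaps contribute at most $e^{-cH}$ in total, and $H\ge cd$. ∎

For $J$ of size $j$, let $D$ range over the subsets of size $\ell$ of its complement, and put
$$\mu_D=\min\bigl\{d,\ \lambda_{\min}(G_{J\cup D}^\top G_{J\cup D})\bigr\}.$$
Call a gapped $\gamma$ *regular* if, with $J=J(\gamma)$,
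$$\sum_D(\ell h^2/\mu_D)^r\le L^{\eta r/2}.$$

**Lemma 9.** *For fixed $\gamma$, $P(\gamma\text{ is regular}\mid\gamma\text{ is gapped})\to1$.*

**Proof.** Condition on $J(\gamma)=J$. The coordinates $u_i$, $i\notin J$, of $u=G\gamma$ are independent standard normal variables conditioned on $|u_i|\ge h$. The restriction of $G$ to $\gamma^\perp$ is standard Gaussian and independent of $u$.

Put $z_i=\min(|u_i|,\sqrt h)$. Then $z_i\ge h$ and $E(h/z_i)^2\le2h$. By (8), $\|z_D\|^2\le\ell h\le d$ for large $n$.

Given $u$, the singular values of $G_{J\cup D}$ are distributed as those of a standard Gaussian $(j+\ell)\times(d+1)$ matrix $A$ whose first column, of length $\chi$, has been rescaled to length $\|u_{J\cup D}\|$. In this representation
$$\mu_D\ge\|z_D\|^2/Q,\qquad Q=\max(\chi^2,j)/\lambda_{\min}(A^\top A)\ge1 .$$
For a standard Gaussian $N\times p$ matrix with $N-p\ge4$, and for $t\ge1$,
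$$P\Bigl(\lambda_{\min}(A^\top A)^{-1/2}\ge\frac{et\sqrt N}{N-p+1}\Bigr)\le t^{-(N-p+1)}$$
(Halko, Martinsson and Tropp, 2011, Proposition 10.4). Here $N-p+1=m+\ell\ge8r$, so
$$E\lambda_{\min}(A^\top A)^{-2r}\le2(Cj/m^2)^{2r}.$$
Also $E\max(\chi^2,j)^{2r}\le2(3j)^{2r}$. By the Cauchy–Schwarz inequality, $EQ^r\le(Cj^2/m^2)^r\le(C\log L)^{2r}$.

Since $r\ge\ell$ for large $n$, the arithmetic–geometric mean inequality gives
$$(\ell h^2/\|z_D\|^2)^r\le\prod_{i\in D}(h/z_i)^2 .$$
Therefore
$$E\sum_D(\ell h^2/\mu_D)^r\le\binom n\ell(2h)^\ell(C\log L)^{2r}\le(2em/\ell)^\ell(C\log L)^{2r}.$$
As $(2em/\ell)^\ell=e^{o(r)}$, Markov's inequality proves the lemma. ∎

**Lemma 10.** *W.h.p. there are a unit vector $\gamma$ and a set $J$ of size $j$, both depending only on $(g_0,G)$, such that*
$$\|G_J\gamma\|^2\le4jb^2,\qquad\sum_D(\ell h^2/\mu_D)^r\le(4L^{\eta/2})^r,\qquad(g_0^\top\gamma)^2\ge dL^{-\eta/4}.\tag{10}$$

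**Proof.** By Lemma 8 and the Paley–Zygmund inequality, $\Lambda\ge E\Lambda/2$ with probability at least $c$. If $d=o(n)$ this holds w.h.p., by Chebyshev's inequality. By Lemma 9, w.h.p. the gapped vectors which are not regular have measure at most $E\Lambda/4$. Every regular vector satisfies the first two conditions of (10).

If $d$ is bounded, choose any regular vector. The third condition then holds w.h.p., because $g_0$ is independent of $G$.

Now let $d\to\infty$. By Lemma 8, w.h.p. $\Lambda_2\le e^{-cd}(E\Lambda)^2$. Suppose that this holds and that the regular vectors have measure at least $E\Lambda/4$. Sampling them independently shows that $G$ belongs to the set $\mathcal A$ of matrices which have at least $e^{c'd}$ regular vectors with pairwise inner products below $1/2$. Thus $P(G\in\mathcal A)\ge c$, and $P(G\in\mathcal A)\to1$ if $d=o(n)$.

If $d\ge cn$, Gaussian concentration shows that w.h.p. $G$ is within Frobenius distance $n^{1/4}$ of some $G'\in\mathcal A$. Take the vectors $\gamma$ and the sets $J(\gamma)$ belonging to $G'$. In this case $jb^2$ and every $\mu_D(G')\ge\ell h^2L^{-\eta/2}$ are at least $n/(\log n)^C$. Passing from $G'$ to $G$ changes $\|G_J\gamma\|$ and $\sqrt{\mu_D}$ by at most $n^{1/4}$. So the first two conditions of (10) hold for $G$.

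In both cases we have w.h.p. at least $e^{c'd}$ unit vectors, at mutual distance at least 1 and independent of $g_0$, which satisfy the first two conditions. By Sudakov's minoration and Gaussian concentration (Ledoux and Talagrand, 1991), w.h.p. one of them has $g_0^\top\gamma\ge c\sqrt d$. ∎

**Completion of the proof of Theorem 4.** Take $\gamma$ and $J$ as in Lemma 10, and let $S$ be the complement of $J$. W.h.p. $\|g_0\|^2\le dL^{\eta/4}$. By Theorem 2 and (10),
$$\delta_J^2\le\Delta:=\frac{4jb^2L^{\eta/4}}d,\qquad\delta_{J\cup D}^2\ge\frac{\mu_D}{2dL^{\eta/4}} .$$
Condition on $(g_0,G)$. W.h.p. $\mathrm{rss}_S\le2j\Delta$. Since $E\chi_{j+\ell+1}^{-2r}\le(j/2)^{-r}$, Markov's inequality gives
$$P\bigl(\mathrm{rss}_{S\setminus D}\le2e^3j\Delta\text{ for some }D\bigr)\le\sum_D\Bigl(\frac{C\Delta}{\delta_{J\cup D}^2}\Bigr)^r\le\Bigl(\frac{Cjb^2L^{\eta}}{\ell h^2}\Bigr)^r\le\bigl(CL^{-\eta}\log L\bigr)^r\to0 .$$
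Hence w.h.p.
$$\mathrm{rss}_{S\setminus D}>e^3\,\mathrm{rss}_S\qquad\text{for all }D\subset S\text{ of size }\ell.\tag{11}$$

Start from $S$. As long as the current subset is not valid, delete a covariate whose P-value exceeds $\alpha$. By (2) and (3), each of the first $\ell$ deletions increases $\log\mathrm{rss}$ by at most
$$\frac2m\log\frac{j+\ell+1}\alpha\le\frac{3L}m$$
for large $n$. So $\ell$ deletions would multiply $\mathrm{rss}$ by at most $e^3$, contrary to (11). The process therefore stops earlier, at a valid subset with size in $(n-m-\ell,\,n-m]$. This subset is spurious w.h.p. ∎
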